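# First-order ANIL learns representations exactly when variance or kurtosis is isotropic

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic meta-learning is believed to succeed because it learns a representation shared by the tasks. In the few-shot regime, this has been proved for standard Gaussian features, and the case of general features was left open. This work determines all the feature distributions for which it is true. For centered linear regression tasks, in the limit of infinitely many tasks, first-order ANIL learns every shared representation *if and only if* the features have the same variance in all directions or the same kurtosis in all directions. ANIL with exact gradients does so only in the second case, so dropping the second-order terms strictly enlarges the class of solvable problems. Outside these cases, learning fails for generic tasks of small rank, from every initialization. The kurtosis case rests on an identity: first-order ANIL is preconditioned gradient descent on a hidden log-determinant potential. For binary classification, this identity holds for every feature distribution. This gives guarantees with polynomially many tasks and iterations, and guarantees for nonlinear representations learned by wide deep networks.

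## 1 Introduction

Meta-learning uses many related tasks to prepare for a new task with few samples. MAML (Finn et al., 2017) does so by training an initialization for gradient descent. Raghu et al. (2020) observed that its success comes mostly from reusing learned features, and introduced ANIL, which adapts only the last layer. In practice, second-order derivatives are often dropped. The resulting algorithm, FO-ANIL, is not a gradient method for its own loss, and such approximations are usually analyzed as a source of error (Fallah et al., 2020).

Representation learning by such methods has been proved in the linear shared representation model. Saunshi et al. (2020) and Collins et al. (2022) consider isotropic features and many samples per task. Yüksel, Boursier and Flammarion (2024) reach the few-shot regime. They show that an overparametrized network trained by FO-ANIL learns the shared subspace and *unlearns* its complement. Their theorem requires standard Gaussian features and an isotropic task covariance. They conjecture that the second requirement can be removed, and leave general feature distributions open.

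With few samples per task, the fourth moments of the features enter the expected update, and they are part of the term that causes unlearning. Gaussian features could therefore be atypical. This work answers the following question:

> *For which data distributions do model-agnostic methods learn shared representations from few shots?*

Later work does not settle it. Wang et al. (2024) describe FO-ANIL on nonlinear networks with statistical physics, and Collins et al. (2024) analyze one step of multi-task training of a ReLU network. Both use standard Gaussian inputs. Wang et al. (2021) prove that ANIL fits the training tasks with wide networks, without identifying a representation. Zhang et al. (2024, 2025) show that anisotropy harms alternating descent methods, and repair them by preconditioning. Ding et al. (2026) and Cai et al. (2026) obtain sharp or nearly sharp rates for procedures designed for subspace estimation.

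**Contributions.** Section 2 introduces the model, with an arbitrary feature distribution. Section 3 presents the main result, a necessary and sufficient condition for each of FO-ANIL and ANIL to learn every shared representation in regression. It then identifies the potential that FO-ANIL minimizes. This proves the conjectured limit for arbitrary task covariances, for small step sizes and initial heads, and shows that classification needs no isotropy at all. Section 4 discusses the results and their limitations. Section 5 gives an example in which one spare hidden unit turns exact recovery into almost complete misalignment.

## 2 Problem setting

### 2.1 Data distribution

Tasks are i.i.d. and indexed by $i$. Given a task, the samples $(x,y)\in\mathbb R^d\times\mathbb R$ are i.i.d. The features follow a law $P$ common to all tasks, with finite fourth moments and $H:=\mathbb E[xx^\top]\succ0$. The best linear predictor for task $i$ is $\theta_{\star,i}:=H^{-1}\mathbb E[yx\mid i]$. Each task provides $m\ge1$ samples for the inner loop and at least one other sample for the outer loop.

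**Assumption 1 (shared representation).** We have $\theta_{\star,i}=B_\star w_{\star,i}$, where $B_\star\in\mathbb R^{d\times k}$ has orthonormal columns and $\mathbb E[w_{\star,i}w_{\star,i}^\top]$ is finite and positive definite. The tasks are centered: $\mathbb E[y\mid x]=0$ when the average includes the task. The labels follow one of two models.

- **Regression:** $y-x^\top\theta_{\star,i}$ is independent centered noise of variance $\sigma^2>0$.
- **Classification:** $y\in\{-1,1\}$ has an otherwise arbitrary conditional law, and $m\ge2$. We exclude the degenerate case in which every task is $y=x^\top\theta$ or $y=-x^\top\theta$ for one fixed $\theta$.

Classification tasks are centered whenever the two class names are assigned at random.

**Definition 1.** $P$ has *isotropic variance* if $H$ is a multiple of the identity. It has *isotropic kurtosis* if $\mathbb E[(e^\top x)^4]/\mathbb E[(e^\top x)^2]^2$ equals the same number $\kappa$ for all $e\ne0$.

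Centered elliptical laws, including Gaussians with any covariance, have isotropic kurtosis. The uniform law on $\{-1,1\}^d$ has only isotropic variance. Rescaling one of its coordinates gives a law with neither property.

### 2.2 FO-ANIL algorithm

The network is $x\mapsto x^\top Bw$, with $B\in\mathbb R^{d\times k'}$ and $k\le k'\le d$, and the loss is half the squared error. The inner loop takes one gradient step of size $\alpha$ on $w$, which gives a head $w_i$. ANIL runs gradient descent, with step size $\beta$, on the average outer loss of $(B,w_i)$. FO-ANIL averages the outer gradients at $(B,w_i)$ and applies them to $(B,w)$, ignoring how $w_i$ was obtained. Except in Theorem 3, there are infinitely many tasks, so averages are expectations.

**Definition 2.** Let $B_{\star,\perp}$ be an orthonormal basis of $\mathrm{col}(B_\star)^\perp$. A run *learns the representation* if its iterates are bounded and
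$$B_{\star,\perp}^\top B_t\to0,\qquad B_tw_t\to0,\qquad \liminf_t\sigma_k(B_\star^\top B_t)>0.$$
Fix $m,\sigma,\alpha$. An algorithm is *consistent for $P$* if the following holds for every $k<d$, every width $k'$, and every distribution of regression tasks. For almost every $B_0$ with $\alpha\|H^{1/2}B_0\|_2^2<1$, it learns the representation whenever $\beta$ and $\|w_0\|$ are small enough.

The three limits are a qualitative form of the conclusion of Yüksel et al. (2024).

#### 2.2.1 Detailed iterations

Let $z=H^{-1/2}x$ and $\vartheta_i=H^{1/2}\theta_{\star,i}$. Let $g_i=\frac1m\sum_jy_jz_j$ be the average over the inner samples. Two matrices summarize the data:
$$S:=\mathbb E[\vartheta_i\vartheta_i^\top],\qquad M:=\mathbb E[g_ig_i^\top]=\frac{m-1}{m}S+\frac1m\mathbb E[y^2zz^\top].\tag{1}$$
The first is the canonical task covariance of Sun et al. (2021). Both label models give $M\succ S$. Indeed, $M-S\succeq\sigma^2I/m$ in regression. In classification, $M-S=(I-S)/m$, where $\|\vartheta_i\|\le1$ and nondegeneracy give $S\prec I$.

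Write $S=U\Sigma U^\top$, with $\Sigma=\mathrm{diag}(s_1\ge\dots\ge s_k>0)$, and complete $U$ to an orthogonal matrix $[U,U_\perp]$. Subscripts denote blocks in this basis, as in $M_{11}=U^\top MU$ and $H_{21}=U_\perp^\top HU$. Define
$$A=\sqrt\alpha\,H^{1/2}B,\quad u=w/\sqrt\alpha,\quad \Gamma=AA^\top,\quad v=Au,\quad \eta=\alpha\beta,\quad\gamma=\beta/\alpha,$$
and $C=U^\top A$, $D=U_\perp^\top A$, $\Lambda=CC^\top$. A bounded run learns the representation exactly when $D_t\to0$, $v_t\to0$ and $\liminf\lambda_{\min}(\Lambda_t)>0$.

Let $\hat\Sigma=\frac1m\sum_jz_jz_j^\top$. The adapted head is $u_i=u-A^\top\hat\Sigma v+A^\top g_i$. Since $g_i$ is centered given the features, and $\vartheta_i$ is centered and independent of them, we have $\mathbb E[\vartheta_iu_i^\top]=SA$ and
$$G:=\mathbb E[u_iu_i^\top]=A^\top\big(M+W(v)\big)A+\bar u\bar u^\top.$$
Here $\bar u=(I-A^\top A)u$, and $W(v)=\mathrm{Cov}(\hat\Sigma v)\succeq0$ is quadratic in $v$. Up to a constant, the outer loss is $\frac12\|Au_i-\vartheta_i\|^2$. FO-ANIL is therefore
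$$A_+=A+\eta H(SA-AG),\qquad u_+=u-\gamma A^\top A(I-A^\top A)u.\tag{2}$$
ANIL is $A_+=A-\eta H\nabla_A\mathcal L$ and $u_+=u-\gamma\nabla_u\mathcal L$, where
$$\mathcal L=\tfrac12\mathrm{tr}(\Gamma M\Gamma)-\mathrm{tr}(S\Gamma)+\tfrac12\|(I-\Gamma)v\|^2+\tfrac12\mathrm{tr}(\Gamma W(v)\Gamma).\tag{3}$$
Put $J:=S-\Gamma M$. Since $A\bar u=(I-\Gamma)v$, on bounded sets we have
$$A_+=A+O(\eta\|v\|)+\begin{cases}\eta HJA&\text{for FO-ANIL},\\ \eta H(J+J^\top)A&\text{for ANIL}.\end{cases}\tag{4}$$
A zero head stays at zero. We call $\dot A=HJA$ and $\dot A=H(J+J^\top)A$ the *flows* of the two algorithms.

## 3 Learning a good representation

A statement holds for *generic tasks of rank $k$* if it holds whenever $S=VV^\top$ with $V\in\mathbb R^{d\times k}$ outside a Lebesgue null set.

**Theorem 1.** Let $d\ge3$.

1. FO-ANIL is consistent for $P$ if and only if $P$ has isotropic variance or isotropic kurtosis.
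2. ANIL is consistent for $P$ if and only if $P$ has isotropic kurtosis.

Moreover, the following failures occur in regression, at every width and from every initialization.

- If $P$ has neither property, FO-ANIL fails on generic tasks of rank $2$, for all but at most two values of $\beta$. If in addition $H$ has distinct eigenvalues, it fails on generic tasks of each rank $2\le k\le d/2$, for every $\beta$.
- If the kurtosis is not isotropic, ANIL fails on generic tasks of rank $1$, for all but at most one value of $\beta$.

The proof is given in Appendices A to C. We first describe its three mechanisms.

1. **Anisotropic kurtosis keeps the weights moving.** A fixed point of FO-ANIL with the correct representation must satisfy $\Lambda M_{11}=\Sigma$. Since $\Lambda$ is symmetric, $\Sigma$ and $M_{11}$ must commute. For generic tasks of rank at least $2$, they do not.
2. **Isotropic variance makes this motion harmless.** If the columns of $A$ lie in the true subspace, so do those of $JA$. A scalar $H$ keeps the update there, while other matrices push it out. The extra term $J^\top A$ of ANIL leaves the subspace even when $H=I$.
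3. **Isotropic kurtosis creates a potential,** and this potential decreases for every $H$.

For the third point, differentiate $\mathbb E[(e^\top z)^4]=\kappa\|e\|^4$ twice. This gives $\mathbb E[(e^\top z)^2zz^\top]=\frac\kappa3(\|e\|^2I+2ee^\top)$, so (1) becomes
$$M=aS+cI\qquad\text{with }a,c>0,\tag{5}$$
where $a=(m-1+2\kappa/3)/m$ and $c=(\sigma^2+\kappa\,\mathrm{tr}S/3)/m$. Whenever (5) holds, define
$$\Gamma_\star:=SM^{-1},\qquad Z:=I+a(\Gamma-\Gamma_\star)=cM^{-1}+a\Gamma\succ0,$$
$$\Phi(A):=\frac1{2a^2}\big(\mathrm{tr}Z-d-\log\det Z\big).$$
The function $\Phi$ is nonnegative and vanishes exactly when $\Gamma=\Gamma_\star$.

**Theorem 2 (hidden potential).** Under (5), for every $A$,
$$JA=-\nabla\Phi(A)\,\big(cI+aA^\top MA\big).\tag{6}$$
For every $H\succ0$, every $k'\ge k$ and almost every $B_0$, both FO-ANIL and ANIL learn the representation when $\beta$ and $\|w_0\|$ are small enough. Moreover, $\Gamma_t\to\Gamma_\star$.

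Up to an additive constant,
$$2a^2\Phi(A)=a\|A\|_F^2-\log\det\big(I+\tfrac acA^\top MA\big).$$
At $u=0$, the matrix $A^\top MA$ is the covariance of the adapted heads. FO-ANIL thus maximizes a regularized volume of the adapted heads, with a penalty on the energy of the features. For $P=\mathcal N(0,I)$, the limit $\Gamma_\star$ is the one conjectured by Yüksel et al. (2024) for arbitrary task covariances.

Under isotropic variance alone, the two algorithms have different targets.

**Proposition 1.** Let $H=hI$, $\|A_0\|_2<1$, $\|u_0\|^2<s_k$ and $\mathrm{rank}\,C_0=k$. For small enough $\beta$, FO-ANIL learns the representation, and
$$\|D_t\|_2^2\le\frac1{h\eta\lambda_{\min}(M)\,t},\qquad \limsup_t\|\Lambda_t^{-1}-X_\star\|=O(\beta),$$
where $X_\star$ solves $\Sigma X_\star+X_\star\Sigma=2M_{11}$.

**Proposition 2.** If $k'=d$, every global minimizer of the ANIL loss has $\Gamma=2\int_0^\infty e^{-tM}Se^{-tM}\,dt$. For $P$ uniform on $\{-1,1\}^d$ and generic regression tasks of rank $1$, this matrix has rank $d$.

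On the hypercube, the exact objective therefore prefers a full-rank representation, while its first-order approximation finds the true one.

### 3.1 Classification with arbitrary features

In classification $y^2=1$, so (1) gives
$$M=\frac{m-1}mS+\frac1mI\qquad\text{for every }P.$$
Theorem 2 then applies with no isotropy condition. For example, $x$ may be the output of any frozen network. With $k'=d$, the guarantee becomes quantitative and holds for a finite pool of tasks.

**Theorem 3 (finitely many tasks).** Consider classification with $\|z\|\le\rho$ almost surely. Let $k'=d$ and $w_0=0$, and let $A_0$ be any invertible matrix with $\|A_0\|_2\le1$. Run full-batch FO-ANIL on $N$ sampled tasks and their copies with flipped labels.

There is a number $K$, polynomial in $d,m,\rho,\|H\|_2,\|H^{-1}\|_2,1/s_k$ and $\log(1/\det\Gamma_0)$, with the following property. If $\eta\le1/K$ and $N\ge K/\delta$, then with probability at least $1-\delta$,
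$$\|\Gamma_t-\Gamma_\star\|_F\le K\Big(\frac1{\eta t}+\frac1{(\delta N)^{1/3}}\Big)\qquad\text{for all }t\ge K/\eta.$$

Three samples per task suffice, and no early stopping is needed.

Since Theorem 2 allows any $H$, this matrix can also be the tangent kernel of a deep network. Let $P$ have finite support $\mathcal X$. Suppose that the functions $\bar y_i(x)=\mathbb E[y\mid x,i]$ span an arbitrary $k$-dimensional space. Let $(s_j,f_j)_{j\le k}$ be the nonzero eigenpairs, in $L^2(P)$, of the kernel $\mathbb E[\bar y_i(x)\bar y_i(x')]$.

Replace $B^\top x$ by a fully connected network $\phi:\mathcal X\to\mathbb R^{k'}$ of any depth, with $k'\ge k$. We use the parametrization and Gaussian initialization of Jacot et al. (2018), with a Lipschitz activation that has a bounded second derivative. Assume that the infinite-width covariance of the initial network is nonsingular on $\mathcal X$.

**Corollary 1 (deep networks).** Train all layers of $\phi$ by continuous-time FO-ANIL on centered classification tasks, with $m\ge2$ and a zero initial head. For every $\varepsilon>0$ there is a time $T$ such that
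$$\Big\|\alpha\,\phi_T(x)^\top\phi_T(x')-\sum_{j=1}^k\frac{ms_j}{(m-1)s_j+1}f_j(x)f_j(x')\Big\|_{L^2(P\otimes P)}\le\varepsilon$$
with probability at least $1-\varepsilon$, as the hidden widths tend successively to infinity.

The network thus learns the nonlinear shared features and unlearns all the others. Both results are proved in Appendix D.

### 3.2 Fast adaptation to a new task

Under (5), we have $M\Gamma_\star+\Gamma_\star M=2S$. Hence the limit in Theorem 2 is a global minimizer of the ANIL loss (3). After one gradient step on $m$ samples of a new task, the expected excess squared error over the best linear predictor is
$$\mathbb E\|\Gamma_\star g_i-\vartheta_i\|^2=\mathrm{tr}(S-S^2M^{-1})\le\mathrm{tr}(M_{11}-\Sigma).$$
In classification this is at most $k/m$, whatever $d$, $k'$ and $P$ are.

## 4 Discussion

**Superiority of the first-order method.** Whitening the features makes FO-ANIL consistent for every $P$. No invertible linear preprocessing does this for ANIL, because isotropy of kurtosis is invariant under such maps. The low-rank optimality found for Gaussian data by Yüksel et al. (2024), and by Saunshi et al. (2021) for a ridge inner loop, is therefore not a general property of meta-learning objectives.

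**Relation to Oja's rule.** If $M=S$ and $H=I$, the FO-ANIL flow is the subspace flow of Oja (1989). Yan et al. (1994) analyze that flow through a Riccati equation, and Proposition 1 similarly tracks an inverse Gram matrix. Miao and Hua (1998) introduced a log-determinant criterion for principal subspaces. Our $\Phi$ is a finite-shot counterpart of their criterion. What matters here is that the few-shot noise can be absorbed into it exactly, and that it then certifies convergence under every left preconditioner.

**Limitations.** Tasks are centered and share one feature distribution, which excludes episodes whose inputs depend on the sampled classes. The loss is quadratic and the inner loop has one step. Outside Theorem 3, our step size conditions are not explicit, unlike those of Yüksel et al. (2024). Corollary 1 concerns the kernel regime and gives no bound on the width. Finally, the negative results concern recovery of the shared subspace. They do not say that the one-step loss is large.

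## 5 A two-feature example

The failure in Theorem 1 can be large, and overparametrization alone can cause it. Let $x_2$ be a uniform sign. Independently, let $x_1$ be a uniform sign with probability $p$, and zero otherwise. Consider two equally likely regression tasks $\vartheta_i=\pm U$, where $U=(\sqrt{1-\varepsilon},\sqrt\varepsilon)^\top$. The *alignment* $U^\top\Gamma U/\mathrm{tr}\,\Gamma$ is the fraction of the $L^2(P)$ energy of the learned features that lies along the true feature.

**Proposition 3.** Fix $m$, $\sigma$ and $\varepsilon\in(0,1/2)$. For small enough $p$:

1. With $k'=1$, the FO-ANIL flow converges to alignment $1$ from almost every initialization.
2. With $k'=2$ and any invertible $A_0$, every limit point of $\frac1T\int_0^T\Gamma_t\,dt$ along this flow has alignment at most $2\varepsilon$.
3. With $k'=2$, the global minimizers of the ANIL loss have alignment at most $2\varepsilon$.

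The proof is in Appendix E. Rescaling $x_1$ to unit variance restores exact recovery by FO-ANIL at width two, and leaves the third statement unchanged.

## 6 Conclusion

In few-shot regression, FO-ANIL learns every shared representation under exactly two conditions on the features, and ANIL under only one of them. Standard Gaussian features satisfy both, which hides the difference between the algorithms. Binary labels supply the structure of isotropic kurtosis automatically, so the guarantee in classification covers arbitrary features. Uncentered tasks, task-dependent inputs and longer inner loops remain to be classified.

## References

- Absil, Mahony, Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Cai, Chakraborty, Kpotufe (2026). The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.
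- Collins, Mokhtari, Oh, Shakkottai (2022). MAML and ANIL provably learn representations. arXiv:2202.03483.
- Collins, Hassani, Soltanolkotabi, Mokhtari, Shakkottai (2024). Provable multi-task representation learning by two-layer ReLU neural networks. arXiv:2307.06887.
- Ding, Du, Fang (2026). Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.
- Fallah, Mokhtari, Ozdaglar (2020). On the convergence theory of gradient-based model-agnostic meta-learning algorithms. arXiv:1908.10400.
- Finn, Abbeel, Levine (2017). Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.
- Jacot, Gabriel, Hongler (2018). Neural tangent kernel: convergence and generalization in neural networks. arXiv:1806.07572.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid saddle points. arXiv:1710.07406.
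- Miao, Hua (1998). Fast subspace tracking and neural network learning by a novel information criterion. *IEEE Trans. Signal Process.*
- Oja (1989). Neural networks, principal components, and subspaces. *Int. J. Neural Syst.*
- Raghu, Raghu, Bengio, Vinyals (2020). Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. *ICLR*.
- Saunshi, Zhang, Khodak, Arora (2020). A sample complexity separation between non-convex and convex meta-learning. *ICML*.
- Saunshi, Gupta, Hu (2021). A representation learning perspective on the importance of train-validation splitting in meta-learning. *ICML*.
- Sun, Narang, Gulluk, Oymak, Fazel (2021). Towards sample-efficient overparameterized meta-learning. arXiv:2201.06142.
- Wang, Zhao, Li (2021). Bridging multi-task learning and meta-learning. arXiv:2106.09017.
- Wang, Yip, Li (2024). Dynamics of meta-learning representation in the teacher-student scenario. arXiv:2408.12545.
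- Yan, Helmke, Moore (1994). Global analysis of Oja's flow for neural networks. *IEEE Trans. Neural Netw.*
- Yüksel, Boursier, Flammarion (2024). First-order ANIL provably learns representations despite overparametrization. arXiv:2303.01335.
- Zhang, Toso, Anderson, Matni (2024). Sample-efficient linear representation learning from non-IID non-isotropic data. *ICLR*.
- Zhang, Moniri, Nagwekar, Rahman, Xue, Hassani, Matni (2025). On the concurrence of layer-wise preconditioning methods and provable feature learning. arXiv:2502.01763.
- Zhuo, Kwon, Ho, Caramanis (2024). On the computational and statistical complexity of over-parameterized matrix sensing. *JMLR*.

## A Proof of Theorem 1

Sufficiency follows from Theorem 2 and Proposition 1, since $C_0$ has rank $k$ for almost every $B_0$. It remains to prove the failure statements, which imply necessity.

### A.1 Generic tasks

**Lemma 1.** For generic tasks of rank $k<d$, the following hold.

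1. If the kurtosis is not isotropic, then $M_{21}\ne0$ when $k=1$, and $\Sigma M_{11}\ne M_{11}\Sigma$ when $k\ge2$.
2. If $H$ is not scalar, then $H_{21}\ne0$. If $H$ has distinct eigenvalues and $k\le d/2$, then $H_{21}$ has rank $k$.

*Proof.* Each condition says that some polynomial in $V$ is nonzero, so one example suffices.

If the kurtosis is not isotropic, the function $e\mapsto\mathbb E[(e^\top z)^4]$ has a nonzero gradient somewhere on the unit sphere. So there is an orthonormal basis $(e_j)$ with $\mu:=\mathbb E[(e_1^\top z)^3(e_2^\top z)]\ne0$. Take $S=e_1e_1^\top+\tau\sum_{j=2}^ke_je_j^\top$. By (1), $e_1^\top Me_2=\mu/m+O(\tau)$, which is nonzero for small $\tau>0$.

For $k=1$, this gives $SM-MS\ne0$, which is equivalent to $M_{21}\neq0$. For $k\ge2$,
$$e_1^\top(S^2MS-SMS^2)e_2=(\tau-\tau^2)\,e_1^\top Me_2\ne0,$$
and $S^2MS-SMS^2=U\Sigma(\Sigma M_{11}-M_{11}\Sigma)\Sigma U^\top$.

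For the second part, note that $\mathrm{rank}\,H_{21}=\mathrm{rank}[V,HV]-k$. A matrix that preserves every $k$-dimensional subspace is scalar. If $H$ has distinct eigenvalues, with eigenvectors $e'_j$, the columns $V_j=e'_{2j-1}+e'_{2j}$ give $\mathrm{rank}[V,HV]=2k$. ∎

### A.2 Failure of FO-ANIL

Let $P$ have neither property, let $k\ge2$, and take tasks as in Lemma 1. Suppose that some run learns the representation. The set $\mathcal K$ of limit points of $(\Lambda_t)$ is then nonempty and consists of positive definite matrices.

Put $R(\Lambda)=\Sigma-\Lambda M_{11}$. This matrix is nonzero for every symmetric $\Lambda$, because $\Sigma M_{11}^{-1}$ is not symmetric.

Fix $\Lambda\in\mathcal K$ and a subsequence along which $A_t\to UC$ with $CC^\top=\Lambda$. By (4), $A_{t+1}\to UC+\eta HUR(\Lambda)C$. Since $D_{t+1}\to0$ and $C$ has rank $k$,
$$H_{21}R(\Lambda)=0,\qquad \Lambda_+:=(I+\eta H_{11}R(\Lambda))\,\Lambda\,(I+\eta H_{11}R(\Lambda))^\top\in\mathcal K.\tag{7}$$
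If $H_{21}$ has rank $k$, this is already a contradiction, for every step size.

It remains to treat $k=2$ with $\mathrm{rank}\,H_{21}=1$. Let $(n,r)$ be an orthonormal basis of $\mathbb R^2$ with $H_{21}n=0$. By (7), $\mathcal K$ is contained in
$$\mathcal P:=\{\Lambda\succ0:\ r^\top R(\Lambda)=0\}.$$
The difference of two elements of $\mathcal P$ is symmetric and annihilates $r$, so it is a multiple of $nn^\top$.

For $\Lambda\in\mathcal P$, write $R(\Lambda)=ne^\top$ with $e=\Sigma n-M_{11}\Lambda n\ne0$. Put $b=H_{11}n$. Then
$$\Lambda_+-\Lambda=\eta(bq^\top+qb^\top),\qquad q:=\Lambda e+\tfrac\eta2(e^\top\Lambda e)\,b.\tag{8}$$
For $\Lambda\in\mathcal K$, the left side has rank at most one. This forces $q\in\mathbb Rb$, and hence $\Lambda e\in\mathbb Rb$. So $\mathcal K$ is contained in
$$\mathcal F:=\{\Lambda\in\mathcal P:\ \Lambda e\in\mathbb Rb\},$$
a set that depends on neither the run nor $\eta$. We claim that $|\mathcal F|\le2$ and that $\Lambda_+=\Lambda$ on $\mathcal K$.

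*Case $b\notin\mathbb Rn$.* Parametrize $\mathcal P$ as $\Lambda^0+\lambda nn^\top$. The vector $\Lambda e$ is quadratic in $\lambda$, with leading coefficient $-(n^\top M_{11}n)\,n$. Its component orthogonal to $b$ therefore has at most two roots. On $\mathcal K$, the difference $\Lambda_+-\Lambda$ is a multiple of both $bb^\top$ and $nn^\top$, so it is zero.

*Case $b\in\mathbb Rn$.* On $\mathcal F$, the matrix $\Sigma\Lambda-\Lambda M_{11}\Lambda=n(\Lambda e)^\top$ is symmetric, so $\Lambda$ commutes with $\Sigma$. Suppose that $\mathcal F$ has two points. Then $nn^\top$ commutes with $\Sigma$. Since $\Sigma$ is not scalar, both $\Sigma$ and $\Lambda$ are diagonal in the basis $(n,r)$. Now
$$0=r^\top R(\Lambda)n=-(r^\top\Lambda r)(r^\top M_{11}n),$$
so $M_{11}$ is diagonal too. This contradicts Lemma 1. Thus $|\mathcal F|\le1$, and $\Lambda_+=\Lambda$ on $\mathcal K$.

In both cases, (8) gives $q=0$. Since $(e^\top\Lambda e)b\ne0$, each $\Lambda\in\mathcal F$ allows at most one value of $\eta$. Learning is therefore impossible for all but at most two step sizes.

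### A.3 Failure of ANIL

Let $k=1$ and $M_{21}\ne0$, and suppose that a run learns the representation. Every limit point of $\Gamma_t$ is $\lambda UU^\top$ with $\lambda>0$. At such a point,
$$(J+J^\top)U=-\lambda q_\lambda,\qquad q_\lambda:=U_\perp M_{21}+2(M_{11}-s_1/\lambda)U.$$
As in (7), we must have $Hq_\lambda\in\mathbb RU$. The vectors $q_\lambda$ are nonzero and pairwise non-parallel, so this determines $\lambda$ independently of the run. Write $Hq_\lambda=\mu U$, with $\mu\ne0$. The successor $(1-\eta\lambda\mu)^2\lambda$ is also a limit point, so it equals $\lambda$. This forces $\eta=2/(\lambda\mu)$. ∎

## B Proof of Theorem 2

### B.1 The potential

Put $\Delta=\Gamma-\Gamma_\star$, so that $J=-\Delta M$ and $Z=I+a\Delta$. Differentiating gives $\nabla\Phi=a^{-1}(I-Z^{-1})A=\Delta Z^{-1}A$. With $Q:=cI+aA^\top MA$, we have $AQ=(cI+a\Gamma M)A=ZMA$. Hence $\nabla\Phi\,Q=\Delta MA=-JA$, which is (6).

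To treat ANIL at the same time, replace $\Phi$ by $\frac12\mathrm{tr}(\Delta M\Delta)$ and $Q$ by $I$. Both flows then read
$$\dot A=-H\,\nabla\Phi(A)\,Q(A).$$
In both cases $\Phi$ is analytic, coercive and nonnegative, and it vanishes exactly when $\Delta=0$. The matrix $Q$ is symmetric and uniformly positive definite.

### B.2 Convergence of the flows

We use two published results.

- **Absil et al. (2005, Theorem 2.2).** Let $f$ be real analytic. Suppose that a bounded $C^1$ curve satisfies $\langle\nabla f,\dot x\rangle\le-\epsilon\|\nabla f\|\|\dot x\|$ for some $\epsilon>0$, and that $\dot x=0$ whenever $\langle\nabla f,\dot x\rangle=0$. Then the curve converges.
- **Lee et al. (2019, Theorem 2).** Let $\psi:\mathbb R^n\to\mathbb R^n$ be $C^1$ with everywhere invertible differential. The points whose orbits converge to a fixed point at which $D\psi$ has spectral radius above one form a null set.

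**Lemma 2.** Under (5), for every $H\succ0$, every $k'\ge k$ and almost every $A_0$, both flows satisfy $\Gamma_t\to\Gamma_\star$. This does not require $M\succ S$.

*Proof.* We have $\dot\Phi=-\|H^{1/2}\nabla\Phi\,Q^{1/2}\|_F^2$. So trajectories are bounded and satisfy the conditions of Absil et al. Each one converges to an equilibrium $A$. Let $\Pi$ be the orthogonal projector onto $\mathrm{col}(A)^\perp$.

*Every equilibrium satisfies $\Delta A=0$.* For FO-ANIL, this follows from $\nabla\Phi=Z^{-1}\Delta A$. For ANIL, let $\Gamma e=\lambda e$ with $\lambda>0$ and $e\neq0$. Then $(M\Gamma+\Gamma M-2S)e=0$. Multiplying by $e^\top$ gives $\lambda=e^\top Se/e^\top Me<1/a$. Multiplying by $\Pi$ gives $(a\lambda-2)\Pi Se=0$. Hence $\mathrm{col}(A)$ is invariant under $S$, and so under $M$ and $\Delta$. On this subspace $M\Delta+\Delta M=0$, which implies $\Delta=0$ there because $M\succ0$.

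*Every equilibrium with $\Delta\ne0$ is unstable.* From $\Delta A=0$ we get $\Gamma=\Gamma_\star(I-\Pi)$. So $\Pi$ commutes with $\Gamma_\star$. It also commutes with $S$, since $s\mapsto s/(as+c)$ is injective. It follows that $J=S\Pi\succeq0$.

If $\Delta\ne0$, then $J\ne0$ and $\mathrm{rank}\,A<k\le k'$. Choose $e\ne0$ with $Ae=0$. A perturbation $\zeta e^\top$ of $A$ does not change $\Gamma$ to first order. The Jacobian of the vector field therefore maps it to $HJ\zeta e^\top$ for FO-ANIL, and to twice this for ANIL. The matrix $HJ$ is similar to $H^{1/2}JH^{1/2}$, so it has a positive eigenvalue.

The theorem of Lee et al., applied to the time-one map, completes the proof. ∎

### B.3 Discrete steps and a nonzero head

Since $M\succ S$, we have $\|\Gamma_\star\|_2<1$. Choose $\varphi>0$ and $\bar\lambda<1$ such that $\Phi\le2\varphi$ implies $\Gamma\preceq\bar\lambda I$ and $\mathrm{rank}\,A\ge k$. By the proof of Lemma 2, every critical point in this compact set has $\Delta=0$.

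Suppose that $\Phi(A)\le2\varphi$ and $\|u\|\le1$. By (4), Taylor's formula and Young's inequality, there are $c_1,K_1>0$ such that, for small $\beta$,
$$\Phi(A_+)\le\Phi(A)-c_1\beta\|\nabla\Phi\|_F^2+K_1\beta\|v\|^2.$$
In both algorithms $u_+=(I-\gamma F)u$, for a bounded matrix $F\succeq0$. By (2) and (3), $u^\top Fu\ge(1-\bar\lambda)^2\|v\|^2$. So there is $c_2>0$ such that, for small $\beta$,
$$\|u_+\|^2\le\|u\|^2-c_2\beta\|v\|^2.$$
Let $\Psi=\Phi+K_2\|u\|^2$, with $K_2=\max\{2\varphi,(K_1+1)/c_2\}$. On $\{\Psi\le2\varphi\}$, each step decreases $\Psi$ by at least $\beta(c_1\|\nabla\Phi\|_F^2+\|v\|^2)$. A run that enters this set therefore stays there and satisfies $v_t\to0$ and $\nabla\Phi(A_t)\to0$. By compactness, $\Gamma_t\to\Gamma_\star$.

By Lemma 2, for almost every $A_0$, the flow from $(A_0,0)$ enters $\{\Psi<\varphi\}$ in finite time. The iterations in $(A,u)$ are an Euler scheme with step $\beta$ for a polynomial vector field. They therefore enter $\{\Psi\le2\varphi\}$ when $\beta$ and $\|u_0\|$ are small enough. ∎

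## C Proof of Proposition 1

Absorb $h$ into $\eta$, so that $H=I$. Choose $\bar\lambda<1$ with $\Gamma_0\preceq\bar\lambda I$ and $\bar\lambda M\succ S$. Constants below do not depend on $\beta$.

**Regularity conditions.** We show by induction that $\Gamma_t\preceq\bar\lambda I$ and $\|u_t\|\le\|u_0\|$. For $\gamma\le1$, (2) gives
$$\|u_+\|^2\le\|u\|^2-\gamma(1-\bar\lambda)\|v\|^2.\tag{9}$$
Put $Y=\bar\lambda I-\Gamma\succeq0$ and $F=S-2\bar\lambda M+YM$. Expanding gives
$$2\Gamma M\Gamma-S\Gamma-\Gamma S=2\bar\lambda(\bar\lambda M-S)+FY+YF^\top.$$
Since $AGA^\top\succeq\Gamma M\Gamma$, we obtain
$$Y_+\succeq(I+\eta F)Y(I+\eta F)^\top+2\eta\bar\lambda(\bar\lambda M-S)-O(\eta^2)I\succeq0$$
for small $\eta$. This closes the induction. Summing (9) gives $v_t\to0$.

**Unlearning the orthogonal complement.** This step follows Yüksel et al. (2024). Let $\mu_0=\lambda_{\min}(M)$ and $\delta_t=\|D_t\|_2^2\le1$. We have $D_+=D(I-\eta G)$, with $\mu_0D^\top D\preceq G\preceq I/\eta$ for small $\eta$. Hence
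$$D_+D_+^\top\preceq DD^\top-\eta\mu_0(DD^\top)^2.$$
For $\eta\mu_0\le1/2$, this gives $\delta_{t+1}\le\delta_t-\eta\mu_0\delta_t^2$, and so $\delta_t\le1/(\eta\mu_0t)$.

**Feature learning.** Let $X=\Lambda^{-1}$. Given any $L$, if $\mathrm{tr}X\le L$ and $\eta$ is small enough, then $\Lambda_+$ is invertible and
$$X_+=X-\eta\big(\Sigma X+X\Sigma-2XCGC^\top X\big)+O_L(\eta^2).\tag{10}$$
Let $\mu_1$ bound $\|M+W(v)\|_2$ over $\|v\|\le\|u_0\|$, and put $\epsilon=s_k-\|u_0\|^2>0$. From $G\preceq\|u_0\|^2I+\mu_1(C^\top C+D^\top D)$ we get
$$XCGC^\top X\preceq(\|u_0\|^2+\mu_1\delta_t)X+\mu_1I.$$
Therefore, for $\eta$ small in terms of $L$,
$$\mathrm{tr}X_{t+1}\le\big(1-2\eta(\epsilon-\mu_1\delta_t)\big)\mathrm{tr}X_t+3\eta k\mu_1.$$
The factor is always at most $1+2\eta\mu_1$. It is at most $1-\eta\epsilon$ once $\eta t\ge2\mu_1/(\mu_0\epsilon)$. With $T=1+2\mu_1/(\mu_0\epsilon)$, induction gives $\mathrm{tr}X_t\le L$ for all $t$, where
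$$L:=e^{2\mu_1T}(\mathrm{tr}X_0+3k\mu_1T)+3k\mu_1/\epsilon$$
does not depend on $\eta$. Thus $\Lambda_t\succeq I/L$, and the run learns the representation.

Finally, $D_t\to0$ and $v_t\to0$ imply $XCGC^\top X\to M_{11}$. Then (10) gives
$$\|X_{t+1}-X_\star\|_F\le(1-2\eta s_k)\|X_t-X_\star\|_F+O(\eta^2)+o(1),$$
which proves the last claim. ∎

## D Proofs for classification

### D.1 Proof of Theorem 3

We write $\lesssim$, $\asymp$ and $O(\cdot)$ for bounds up to polynomials in the listed parameters. The numbers $K_j\ge1$ are such polynomials. Here $a\in[1/2,1]$, $c=1/m$ and $cI\preceq M\preceq I$. The nonzero eigenvalues of $\Gamma_\star$ lie in $[s_k,1]$.

**Sampling error.** At $u=0$, the update of the head is odd in the labels and the update of $A$ is even. So $u_t=0$ for all $t$. Let $g_i'$ and $\hat\Sigma_i'$ denote the outer-sample averages of $yz$ and $zz^\top$. Then
$$A_+=\big(I+\eta H(J+\Xi)\big)A,\qquad J+\Xi=\frac1N\sum_i(g_i'-\hat\Sigma_i'\Gamma g_i)g_i^\top.\tag{11}$$
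For all $\Gamma$ simultaneously, $\|\Xi\|_F\le\xi(1+\|\Gamma\|_F)$, where
$$\xi^2:=\Big\|\frac1N\sum_ig_i'g_i^\top-S\Big\|_F^2+\Big\|\frac1N\sum_ig_ig_i^\top\otimes\hat\Sigma_i'-M\otimes I\Big\|_F^2.$$
Both averages are unbiased, and their terms have norm at most $\rho^4$, since $\rho\ge1$. By Markov's inequality, $\xi^2\le2\rho^8/(\delta N)$ with probability at least $1-\delta$. We work on this event.

**Descent.** We have $\Phi(A_0)\lesssim1$. On $\{\Phi\le\Phi(A_0)+1\}$, we have $\|A\|_F\lesssim1$ and $cI\preceq Z\preceq O(1)I$. With $\nu:=\|\Delta A\|_F$, it follows that
$$\Phi\asymp\|\Delta\|_F^2,\qquad\|\nabla\Phi\|_F\asymp\|JA\|_F\asymp\nu,$$
where the second relation uses (6). The Hessian of $\Phi$ is $O(1)$ within distance one of this set. So for $\xi\le1$ and $\eta$ below an inverse polynomial, (6) and (11) give
$$\Phi_{t+1}\le\Phi_t-\eta\nu_t^2/K_1+K_1\eta\xi^2.\tag{12}$$
Fix $T\ge1$ and $n=\lceil T/\eta\rceil$. If $2K_1T\xi^2\le1$, the first $n$ steps stay in this set, and $\eta\sum_{t<n}\nu_t^2\lesssim1$.

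**Leaving the saddle points.** We first show that $J$ is within $O(\nu^{2/3})$ of a positive semidefinite matrix. Let $\Pi$ be the spectral projector of $\Gamma$ on $[0,\tau]$. Since $I-\Pi\preceq\Gamma/\tau$,
$$\|J(I-\Pi)\|_F\le\frac{\|JA\|_F}{\sqrt\tau},\qquad \|(I-\Pi)J\|_F\le\|\Delta(I-\Pi)\|_F\le\frac\nu{\sqrt\tau}.$$
Also $\Pi J\Pi=\Pi S\Pi+O(\tau)$. Taking $\tau=\nu^{2/3}$, or $\tau\to0$ if $\nu=0$, proves the claim. Since $H\succ0$ and $\|J\|_F\ge c\|\Delta\|_F$, we deduce
$$\mathrm{tr}(HJ)\ge\|\Delta\|_F/K_2-K_2\nu^{2/3}.$$
By (11),
$$\log|\det A_{t+1}|-\log|\det A_t|\ge\eta\,\mathrm{tr}(HJ_t)-O(\eta\xi+\eta^2).$$
The sum of the left side over $t<n$ is at most $O(1)$, because $A_n$ is bounded. Hölder's inequality gives $\eta\sum_{t<n}\nu_t^{2/3}\lesssim T^{2/3}$. Therefore
$$\min_{t<n}\|\Delta_t\|_F\lesssim T^{-1/3}+\xi+\eta.\tag{13}$$

**Local convergence.** The following estimate is in the spirit of analyses of overparametrized matrix sensing (Zhuo et al., 2024). Suppose that $\|\Delta\|_2\le s_k/2$. The identity
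$$\Delta AA^\top U=\Delta U(U^\top\Gamma_\star U)+\Delta(\Delta U)$$
gives $\|\Delta U\|_F\lesssim\nu$. If $e$ is a unit eigenvector of $\Delta$ with eigenvalue $\lambda>0$, then $\nu^2\ge\lambda^2e^\top\Gamma e\ge\lambda^3$. Hence $0\preceq U_\perp^\top\Delta U_\perp\preceq\nu^{2/3}I$. Together, these bounds give $\|\Delta\|_F^3\lesssim\nu^2$.

So there is an inverse polynomial $\varphi_0\le1$ such that, on $\{\Phi\le\varphi_0\}$, (12) implies
$$\Phi_{t+1}\le\Phi_t-\eta\Phi_t^{3/2}/K_3+K_1\eta\xi^2.$$
Put $\varphi_1=(2K_1K_3\xi^2)^{2/3}$. Choose a polynomial $T$, and then require $\eta$ and $\xi$ to be small enough that (13) gives $\Phi_{t_0}\le\varphi_0$ for some $t_0<n$, and that $2\varphi_1\le\varphi_0$. These requirements are inverse polynomial.

After time $t_0$, whenever $\Phi_t\ge\varphi_1$, the quantity $\Phi_t^{-1/2}$ increases by at least $\eta/(4K_3)$. Whenever $\Phi_t<\varphi_1$, we have $\Phi_{t+1}\le2\varphi_1$. Thus, for $t\ge2n$,
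$$\Phi_t\le\max\big\{2\varphi_1,\ (8K_3/(\eta t))^2\big\}.$$
Since $\Phi\asymp\|\Delta\|_F^2$, this proves the theorem. ∎

### D.2 Proof of Corollary 1

Encode $x\in\mathcal X$ by $z=e_x/\sqrt{P(x)}$, and let $A$ have rows $\sqrt{\alpha P(x)}\,\phi(x)^\top$. Then (5) holds, and the norm in the statement is $\|\Gamma_T-\Gamma_\star\|_F$. The head stays at zero. The network parameters $\omega$ follow $\dot\omega=(\partial_\omega A)^*[JA]$, so
$$\dot A=(\partial_\omega A)(\partial_\omega A)^*[JA].$$
We use Proposition 1 and Theorems 1 and 2 of Jacot et al. (2018). In the wide limit, the initial outputs converge in law to independent centered Gaussian processes. If the training direction is bounded, the tangent kernel converges in probability, uniformly on $[0,T]$, to $\Theta\otimes I_{k'}$. Their recursion shows that $\Theta$ dominates the covariance of these processes, so $\Theta\succ0$ on $\mathcal X$.

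The limiting equation is therefore $\dot A=HJA$, with $H_{xx'}=\alpha\sqrt{P(x)P(x')}\,\Theta(x,x')$ and a nondegenerate Gaussian $A_0$. By Lemma 2, it satisfies $\Gamma_t\to\Gamma_\star$ almost surely. Choose $T$ and $r$ such that, with probability above $1-\varepsilon$, this trajectory stays in the open ball of radius $r$ and has error below $\varepsilon/2$ at time $T$.

Stop the finite network if $A$ leaves the ball of radius $r+1$. Its training direction is then bounded, so the kernel converges. By Grönwall's inequality, on the event above the finite trajectory tracks the limiting one and is not stopped. ∎

## E Proofs of Propositions 2 and 3

Suppose that $z$ has independent symmetric coordinates with fourth moments $\kappa_j$, and that $S=\vartheta\vartheta^\top$. Expanding (1) gives
$$M=\frac{m+1}mS+\mathrm{diag}(c_j),\qquad c_j=\frac{\|\vartheta\|^2+\sigma^2+(\kappa_j-3)\vartheta_j^2}m.\tag{14}$$

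### E.1 Proof of Proposition 2

The last two terms of (3) are nonnegative and vanish at $u=0$. The first two form a strictly convex function of the symmetric matrix $\Gamma$, which is minimized when $M\Gamma+\Gamma M=2S$. The stated integral solves this equation. It is positive semidefinite, so it is attainable at width $d$. Its range is the span of the columns of $U,MU,M^2U,\dots$

By (14), in rank one this is the span of the vectors $\mathrm{diag}(c_j)^\ell\vartheta$, $\ell\ge0$. On the hypercube $\kappa_j=1$. For generic $\vartheta$, the $c_j$ are distinct and the $\vartheta_j$ are nonzero. The Vandermonde determinant then shows that the span is $\mathbb R^d$. ∎

### E.2 Proof of Proposition 3

Here $H=\mathrm{diag}(h_1,h_2)=\mathrm{diag}(p,1)$, $\kappa_1=1/p$ and $\kappa_2=1$. By (14), $c_2>0$ and $c_1\to\infty$ as $p\to0$. Also $\|MH\|_2\le K$ for a constant $K$ independent of $p$. Along the FO-ANIL flow,
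$$\frac{d}{dt}\mathrm{tr}(A^\top H^{-1}A)=2\,\mathrm{tr}(S\Gamma-\Gamma M\Gamma).\tag{15}$$
The right side is negative for large $A$, so all trajectories are bounded.

**Width one.** Put $r_j=A_j/U_j$, $\bar r=U_1^2r_1+U_2^2r_2$ and $G=A^\top MA$. The flow is $\dot r_j=h_j(\bar r-Gr_j)$. Its equilibria are $A=0$ and $A=\pm U/\sqrt{U^\top MU}$.

While $r_1r_2<0$, the function $\sum_j|r_j|/h_j$ has derivative $-G\sum_j|r_j|$. So a trajectory that stays in this region converges to $0$. The Jacobian $HS$ at $0$ has a positive eigenvalue, so by Lee et al. such trajectories start in a null set.

Up to a global sign, every other nonzero trajectory enters the open positive quadrant. It stays there, because the field points strictly inward on the half-axes. It also stays away from $0$, because $\sum_jU_j^2r_j/h_j$ has derivative $\bar r(1-G)$, which is positive near $0$.

In this quadrant, $G$ increases in each $r_j$, and $\bar r/r_j$ decreases in $r_j$. The vector field divided by $r_1r_2$ therefore has negative divergence. Dulac's criterion excludes periodic orbits and homoclinic loops. By the Poincaré–Bendixson theorem, the trajectory converges to $U/\sqrt{U^\top MU}$.

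**Width two.** Let $\bar\Gamma$ be a limit point of the time averages. We have $\frac d{dt}\log|\det A|=\mathrm{tr}(HJ)$, and $\log|\det A_t|$ is bounded above. Averaging this identity gives the first inequality below. Averaging (15) and using Jensen's inequality gives the second:
$$\mathrm{tr}(HS)\le\mathrm{tr}(H\bar\Gamma M),\qquad\mathrm{tr}(\bar\Gamma M\bar\Gamma)\le\mathrm{tr}(S\bar\Gamma).\tag{16}$$
The ANIL minimizer satisfies both with equality, since $M\Gamma+\Gamma M=2S$. So it suffices to bound the alignment under (16).

The first inequality gives $\mathrm{tr}\,\bar\Gamma\ge\varepsilon/K$. The second gives $c_1\|\bar\Gamma e_1\|^2\le\mathrm{tr}\,\bar\Gamma$, where $e_1=(1,0)^\top$. Hence
$$\frac{U^\top\bar\Gamma U}{\mathrm{tr}\,\bar\Gamma}\le\varepsilon+\frac{2\|\bar\Gamma e_1\|}{\mathrm{tr}\,\bar\Gamma}\le\varepsilon+2\sqrt{\frac K{c_1\varepsilon}},$$
which is at most $2\varepsilon$ for small $p$. ∎
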